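# Algebraic Ellipsoid Fitting with a Constrained Center: Exact Semidefinite Relaxation on Curves, Unbounded Gap on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Waibel, Matthes and Gröll gave a globally convergent method for the algebraic ellipse fit whose center has to lie on a given line. We determine which center constraints allow such a fit to be replaced by a semidefinite program. Let the center of a quadric in $\mathbb R^n$ be confined to a closed semialgebraic set $K\neq\mathbb R^n$, and let the scale be fixed by one of the usual quadratic normalizations. We consider all semidefinite relaxations, of any size, in which the data enter only the objective. If $\dim K\le1$, a single relaxation is exact for all data. If $n\ge3$ and $\dim K\ge2$, no relaxation approximates the optimal cost within any constant factor. For an ellipsoid in space with center on a plane, every relaxation fails in this way on an open set of nine-point data sets arbitrarily close to a feasible ellipsoid.

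**Keywords** Ellipsoid fitting · Center constraint · Semidefinite relaxation · Sums of squares

## 1 Introduction

In many measurement tasks something is known about the center of an ellipse or ellipsoid before the data arrive. It may lie on a rotation axis, on the path of a manipulator, on a plane of symmetry or inside a tolerance box. Without such a constraint, the direct algebraic fit is an eigenvalue problem [12]. With it, the cost can have several local minima.

Waibel, Matthes and Gröll [22] treated an ellipse with center on a line. They reduce the fit to a search in one variable and leave non-global minima by a tunneling step. The standard general tool for obtaining and certifying global optima is semidefinite relaxation, which leads to the following question.

**Task:** Decide for which sets $K\subseteq\mathbb R^n$ the algebraic fit with center in $K$ is solved, exactly or up to a constant factor, by one semidefinite program in which the data determine only the objective.

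We answer this for all closed semialgebraic $K$ in every dimension $n\ge3$, for the quadratic normalizations used by direct methods.

- If $\dim K\le1$, an exact relaxation exists, and its size does not depend on the number of points (Theorem 1). This also holds for $n=2$, and the curve may be singular, unbounded or non-rational.
- If $\dim K\ge2$ and $K\ne\mathbb R^n$, every relaxation underestimates the optimal cost by an unbounded factor, already for $n(n+3)/2$ points (Theorem 2).

Thus there is no intermediate case. In space, a plane, a ball and a box all fall on the negative side. The negative result concerns relaxations with data-independent constraints, and its bad data contain closely spaced points. It is not a statement about computational hardness.

### 1.1 Related Work

Algebraic fits differ in their normalization [4,12,13]. Quadratic normalizations that force an ellipsoid in higher dimensions are given in [15,19].

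Semidefinite relaxations, notably Lasserre's hierarchy [17], are often tight in vision experiments [6]. Cifuentes et al. [9] prove tightness at low noise under regularity assumptions, and [10] describes the objectives for which the basic relaxation is exact. Sums of squares of linear forms give all nonnegative quadratic forms precisely on varieties of minimal degree [2]. Brynte et al. [5] apply this to rotation estimation. These results concern specific relaxations and leave open whether a larger one always succeeds.

The closest results on arbitrary relaxations are Scheiderer's. He proved that closed convex hulls of curves have semidefinite representations [20], and that many convex semialgebraic sets have none [21]. Fawzi [11] recast the latter method in terms of semialgebraic functions.

Our Lemma 2 extends the curve theorem to matrix polynomials. Its proof is different and short. It uses Hermite's trace form on fibers consisting of real points, an idea familiar from real fibered morphisms [16]. Lemmas 3 and 4 adapt arguments of [11,14,21], and Lemma 5 is a term inspection in the manner of Motzkin and Choi–Lam [7]. The new part of Theorem 2 is a point configuration that produces such an obstruction at every surface. It rules out constant-factor approximation as well as exactness.

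### 1.2 Paper Outline

Section 2 defines the fitting problem and the relaxations. Section 3 treats curves, and Sect. 4 treats sets of higher dimension. Section 5 states the classification, discusses its scope and applies the method to the fundamental matrix.

### 1.3 Notation

We write $e_i$ for the unit vectors, $I$ for the identity, $\otimes$ for the Kronecker product and $M\succeq0$ for positive semidefiniteness. A Nash manifold is a semialgebraic analytic submanifold. We use the following standard facts [3]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic set of dimension $k$ coincides, near some of its points, with a $k$-dimensional Nash manifold.
- A semialgebraic function on a Nash manifold is analytic on a dense open subset.

## 2 Problem Formulation

### 2.1 Cost Function and Constraints

A quadric in center form is a polynomial

$$f(x)=(x-c)^TA(x-c)+g,\qquad A=A^T. \tag{1}$$

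Its algebraic cost on the data $X=(x_1,\dots,x_N)\in(\mathbb R^n)^N$ is

$$Q_X(f)=\sum_{i=1}^N f(x_i)^2. \tag{2}$$

A *normalization* is a semialgebraic set $\mathcal A$ of symmetric matrices that is bounded away from $0$ and whose positive multiples contain a nonempty open set of positive definite matrices. It is *quadratic* if $\mathcal A\cup(-\mathcal A)=\{A:\beta(A)=1\}$ for a quadratic form $\beta$.

The conditions $\operatorname{tr}A=1$ and $\operatorname{tr}A^2=1$ are quadratic normalizations. So is

$$(\operatorname{tr}A)^2-(n-1)\operatorname{tr}A^2=1,\qquad \operatorname{tr}A>0, \tag{3}$$

which forces $A$ to be positive definite. For $n=2$, condition (3) is, up to a constant factor, the constraint $4\det A=1$ of [12,22].

For a nonempty closed semialgebraic set $K$, let $\mathcal F$ be the set of polynomials (1) with $c\in K$, $A\in\mathcal A$ and $g\in\mathbb R$. The optimal cost is

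$$\operatorname{opt}(X)=\inf_{f\in\mathcal F}Q_X(f).$$

### 2.2 Semidefinite Relaxations

We use the usual model of a semidefinite extended formulation, compare [18].

**Definition 1** Fix $K$, $\mathcal A$ and $N$. A *relaxation* consists of a symmetric matrix $L(w)$ that is affine in $w\in\mathbb R^r$ and independent of the data, and of an affine function $\ell_X(w)$ for each data set $X$. For every $f\in\mathcal F$ there must be a $w$ with

$$L(w)\succeq0\quad\text{and}\quad \ell_X(w)=Q_X(f)\ \text{ for all }X. \tag{4}$$

The value of the relaxation is $\operatorname{sdp}(X)=\inf\{\ell_X(w):L(w)\succeq0\}$.

Clearly $\operatorname{sdp}(X)\le\operatorname{opt}(X)$. The relaxation is *exact* if equality holds for all $X$.

The size of $L$ and the dependence of $\ell_X$ on $X$ are unrestricted. Linear equations and several matrix inequalities can be merged into one $L$. The definition therefore includes Shor's relaxation and every level of Lasserre's hierarchy, for any polynomial description of $\mathcal F$ and with any redundant constraints.

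## 3 Center on a Curve

### 3.1 Line Case

Let $\theta\in\mathbb R^m$ collect the entries of $(A,g)$. Then

$$Q_X(f)=\theta^TM_X(c)\,\theta,\qquad \beta(A)=\theta^TB\theta,$$

where $M_X$ is a symmetric matrix polynomial of degree at most four. For a quadratic normalization,

$$M_X(c)-\operatorname{opt}(X)\,B\succeq0\qquad\text{for all }c\in K. \tag{5}$$

Indeed, if $\beta(A)>0$, one of $\pm f/\sqrt{\beta(A)}$ is feasible, so $Q_X(f)\ge\operatorname{opt}(X)\beta(A)$. If $\beta(A)\le0$, this inequality is trivial. It remains to express (5) by semidefinite constraints. On a line this is classical.

**Lemma 1** *Let $H(t)=\sum_{k=0}^{2e}H_kt^k$ be a symmetric matrix polynomial with $H(t)\succeq0$ for all real $t$. If the symmetric matrices $Y_0,\dots,Y_{2e}$ satisfy*

$$[Y_{i+j}]_{i,j=0}^e\succeq0, \tag{6}$$

*then $\sum_k\operatorname{tr}(H_kY_k)\ge0$.*

*Proof* A univariate real matrix polynomial that is positive semidefinite on $\mathbb R$ has a factorization $H=G^TG$ with a rectangular real matrix polynomial $G=\sum_{i=0}^eG_it^i$; see [8, Sect. 7]. With $\mathcal G=[G_0\ \cdots\ G_e]$, the sum equals $\operatorname{tr}(\mathcal G[Y_{i+j}]\mathcal G^T)\ge0$. □

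For any $t$ and any vector $y$, the matrices

$$Y_k=t^k\,yy^T \tag{7}$$

satisfy (6) and give $\sum_k\operatorname{tr}(H_kY_k)=y^TH(t)y$ for every $H$.

This already covers the problem of [22]. After elimination of the constant term, its cost matrix is $C_0+\gamma C_1+\gamma^2C_2$. Here $\gamma$ parametrizes the line, and $C_0,C_1,C_2,B$ are the $3\times3$ matrices in Eqs. (25) and (16) of that paper. By the argument for (5), Lemma 1 and (7), the optimal cost equals

$$\inf\left\{\sum_{k=0}^2\operatorname{tr}(C_kY_k):\ Y_k=Y_k^T,\ \begin{bmatrix}Y_0&Y_1\\Y_1&Y_2\end{bmatrix}\succeq0,\ \operatorname{tr}(BY_0)=1\right\}. \tag{8}$$

No bound on the number of local minima is needed.

### 3.2 From Lines to Curves

A general curve has no rational parametrization. We therefore map it onto a line and treat all points of a fiber at once. This works if the whole fiber is real and belongs to $K$, which can always be arranged locally.

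**Lemma 2** *Let $K\subset\mathbb R^n$ be semialgebraic with $\dim K\le1$. Let $\mathcal V$ be a finite-dimensional space of symmetric $m\times m$ matrix polynomials on $\mathbb R^n$. There are a cone $\mathcal Y$, defined by a linear matrix inequality, and a bilinear function $\Lambda(M,Y)$ with the following properties.*

*(i) For all $c\in K$ and $\theta\in\mathbb R^m$ there is $Y\in\mathcal Y$ such that $\Lambda(M,Y)=\theta^TM(c)\theta$ for all $M\in\mathcal V$.*

*(ii) If $M\in\mathcal V$ is positive semidefinite on $K$, then $\Lambda(M,Y)\ge0$ for all $Y\in\mathcal Y$.*

*Proof* Call $K'\subseteq K$ *covered* if some pair $(\mathcal Y,\Lambda)$ satisfies (ii) and satisfies (i) for $c\in K'$. A point $c\in K$ is covered by $\mathcal Y=\{Y\succeq0\}$ and $\Lambda=\operatorname{tr}(M(c)Y)$. A finite union of covered sets is covered by the product of the cones and the sum of the bilinear functions.

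*Reduction to small arcs.* Apart from finitely many points, $K$ lies on finitely many irreducible real algebraic curves, each containing infinitely many points of $K$. These curves are irreducible over $\mathbb C$, because their real points are Zariski dense.

Let $\Gamma$ be the nonsingular projective model of one of them. The coordinates form a real rational map $q\mapsto c(q)$, which reaches all but finitely many real points of the curve from real points of $\Gamma$. Let $K_\Gamma$ be the set of $q\in\Gamma(\mathbb R)$ for which $c(q)$ is defined and lies in $K$. It is a finite union of points and open arcs, with at least one arc.

On each side of a point $p\in\Gamma(\mathbb R)$, a sufficiently short open arc ending at $p$ is contained in $K_\Gamma$ or disjoint from it. Since $\Gamma(\mathbb R)$ is compact, it suffices to cover the image of one such arc, however short, on each side contained in $K_\Gamma$.

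*A map with real fibers.* Let $d=2\operatorname{genus}(\Gamma)+1$. Choose distinct points $q_1=p,q_2,\dots,q_d$, with $q_2,\dots,q_d$ in the interior of $K_\Gamma$. Consider the real rational functions with at most simple poles at these points and no other poles. By the Riemann–Roch theorem, those that are regular at a given $q_j$ form a subspace of codimension one. Hence some such function has a pole at every $q_j$.

Its reciprocal $\pi$ has degree $d$ and the simple zeros $q_1,\dots,q_d$. For small real $s$, the inverse function theorem gives real solutions $q_j(s)$ of $\pi(q)=s$ near the points $q_j$. These $d$ points are the entire fiber.

*The trace form.* Choose a real rational function $\varphi$ with distinct finite values at $q_1,\dots,q_d$. Let $\omega_j(s)$ be the vector $(1,\varphi,\dots,\varphi^{d-1})^T$ evaluated at $q_j(s)$, and put

$$R_M(s)=\sum_{j=1}^d M\big(c(q_j(s))\big)\otimes\omega_j(s)\omega_j(s)^T. \tag{9}$$

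Each entry is a trace from the field $\mathbb R(\Gamma)$ to $\mathbb R(\pi)$, and hence a real rational function of $s$. It depends linearly on $M$. There are thus a polynomial $\tau\ne0$ and an integer $e$ such that $\tau^2R_M$ is a matrix polynomial of degree at most $e$ for every $M\in\mathcal V$.

Choose a small $s_0\ne0$ whose sign puts $q_1(s_0)$ on the required side of $p$. We may assume, for all $s$ with $0<s/s_0\le1$, that all $q_j(s)$ lie in $K_\Gamma$, that $\tau(s)\ne0$, and that the vectors $\omega_j(s)$ are linearly independent. These $s$ are exactly the values of $s(t)=s_0/(1+t^2)$ for real $t$. Define

$$H_M(t)=(1+t^2)^e\,\tau(s(t))^2\,R_M(s(t))=\sum_{k=0}^{2e}H_{M,k}t^k.$$

Let $\mathcal Y$ be the cone (6), and let $\Lambda(M,Y)=\sum_k\operatorname{tr}(H_{M,k}Y_k)$.

If $M\succeq0$ on $K$, then $H_M\succeq0$ on $\mathbb R$ by (9), and Lemma 1 gives (ii). For (i), fix $t$ and write $s=s(t)$. Choose $u$ orthogonal to $\omega_2(s),\dots,\omega_d(s)$ and scaled so that $(1+t^2)^e\tau(s)^2(u^T\omega_1(s))^2=1$. For $y=\theta\otimes u$ we obtain

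$$y^TH_M(t)y=\theta^TM\big(c(q_1(s))\big)\theta .$$

Thus (7) provides the required $Y$, and the arc is covered. □

**Theorem 1** (Curve Theorem) *Let $n\ge2$, let the normalization be quadratic, and let $K$ be a nonempty closed semialgebraic set with $\dim K\le1$. Then there is an exact relaxation whose constraints do not depend on $N$.*

*Proof* Apply Lemma 2 to the matrix polynomials of degree at most four, and consider

$$\text{minimize }\ \Lambda(M_X,Y)\quad\text{s.t.}\quad Y\in\mathcal Y,\quad\Lambda(B,Y)=1.$$

By (i), this is a relaxation. By (5) and (ii), every feasible $Y$ satisfies $\Lambda(M_X,Y)\ge\operatorname{opt}(X)$. □

Once the value is known, the optimal quadrics, if any, are the feasible pairs $(c,\theta)$ with $\theta$ in the kernel of the matrix (5).

### 3.3 Planar Region Case

For ellipses, Theorem 1 also deals with two-dimensional constraints.

**Corollary 1** *Let $n=2$, use the normalization $4\det A=1$, $\operatorname{tr}A>0$, and let $K$ be nonempty, closed and semialgebraic. Suppose that the unconstrained fit has a minimizer $f^*$. If its center lies in $K$, then $f^*$ is optimal for $K$. Otherwise the optimal cost for $K$ is the value of the exact relaxation for the boundary $\partial K$.*

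*Proof* Let the center of $f^*$ lie outside $K$, let $f\in\mathcal F$, and put $f_t=(1-t)f+tf^*$ for $t\in[0,1]$. The matrix $A_t$ of $f_t$ is positive definite, and $4\det A_t\ge1$ by the concavity of $\sqrt{\det}$. The center of $f_t$ moves continuously, so it lies on $\partial K$ for some $t$. Convexity gives $Q_X(f_t)\le Q_X(f)$, and normalizing $f_t$ does not increase the cost. Finally, $\partial K\subseteq K$ and $\dim\partial K\le1$. □

## 4 Center on a Surface

Throughout this section, $n\ge3$ and $N\ge n(n+3)/2$. The normalization is arbitrary, and $K\ne\mathbb R^n$ is closed and semialgebraic with $\dim K\ge2$. We fix a relaxation.

### 4.1 Idea of the Construction

The center of a quadric near the unit sphere has the form

$$c=(I+E)^{-1}v=v-Ev+E^2v-\cdots.$$

Its third coordinate contains the triple product $E_{31}E_{12}v_2$. We place data on a sphere whose center just misses $K$, and make these three coefficients cheap to change. After rescaling, the cost resembles

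$$\xi_1^2+\xi_2^2+\xi_3^2+(1+\xi_1\xi_2\xi_3)^2 .$$

This polynomial has a positive minimum, but it ceases to be a sum of squares when any positive constant is subtracted. At small scales, a fixed relaxation can certify only what polynomial sums of squares can certify. Three preparatory lemmas make this precise.

### 4.2 Certificates of a Relaxation

**Lemma 3** *There is a finite-dimensional space $U$ of semialgebraic functions on $\mathcal F$ such that $Q_X-\lambda$ is a sum of squares of elements of $U$ for all $X$ and all real $\lambda\le\operatorname{sdp}(X)$.*

*Proof* The equations in (4) have degree at most two in $w$ and the coefficients of $f$, so finitely many of them imply the rest. Hence there is a semialgebraic selection $f\mapsto w(f)$ satisfying (4).

Let $w_0$ be a relative interior point of $\{w:L(w)\succeq0\}$. The kernel of $L(w_0)$ lies in the kernel of $L(w)$ for every $w$ in this set, and therefore for every $w$ in its affine hull. Restrict $w$ to that hull and $L$ to the orthogonal complement of that kernel. The inequality is then strictly feasible.

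Strong duality [1] now gives $Z\succeq0$ and $z_0\ge0$ with $\ell_X(w)-\lambda=\operatorname{tr}(ZL(w))+z_0$. Consequently,

$$Q_X(f)-\lambda=\big\|Z^{1/2}L(w(f))^{1/2}\big\|_F^2+z_0 .$$

Let $U$ be spanned by $1$ and the entries of $L(w(f))^{1/2}$. □

**Lemma 4** *Let $W$ be a finite-dimensional space of analytic functions on a ball around $0\in\mathbb R^3$. For positive integers $n_1,n_2,n_3$, put $D_\varepsilon\xi=(\varepsilon^{n_1}\xi_1,\varepsilon^{n_2}\xi_2,\varepsilon^{n_3}\xi_3)$. Let $\sigma_k$ be sums of squares of elements of $W$, and let $\varepsilon_k\downarrow0$. If $\sigma_k(D_{\varepsilon_k}\xi)$ converges for every $\xi\in\mathbb R^3$, then the limit is a sum of squares of polynomials.*

*Proof* Give $\xi_i$ the weight $n_i$ and filter $W$ by the weighted order of vanishing at $0$. A basis $u_1,\dots,u_l$ adapted to this filtration has linearly independent lowest-order parts $h_1,\dots,h_l$, of weighted degrees $d_1,\dots,d_l$. The vector $v_k(\xi)$ with entries $\varepsilon_k^{-d_j}u_j(D_{\varepsilon_k}\xi)$ converges to $h(\xi)=(h_j(\xi))_j$. Moreover,

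$$\sigma_k(D_{\varepsilon_k}\xi)=v_k(\xi)^TG_kv_k(\xi)\qquad\text{with }G_k\succeq0 .$$

Choose $l$ points at which the vectors $h(\xi)$ are linearly independent. The values of the left side at these points are bounded, so the matrices $G_k$ are bounded. A subsequence converges to some $G\succeq0$, and the limit function is $h^TGh$. □

**Lemma 5** *Let $P(\xi_1,\xi_2,\xi_3,z)$ be a polynomial of degree at most two. If $P(\xi,\xi_1\xi_2\xi_3)$ is a sum of squares of polynomials, then $P\ge0$ on all of $\mathbb R^4$.*

*Proof* Write $P(\xi,\xi_1\xi_2\xi_3)=\sum_jh_j^2$. The left side has degree at most two in each variable, so each $h_j$ has degree at most one in each variable. If one variable is set to zero, the left side has total degree at most two. Hence no $h_j$ contains $\xi_1\xi_2$, $\xi_1\xi_3$ or $\xi_2\xi_3$.

Each $h_j$ is thus a combination of $1,\xi_1,\xi_2,\xi_3$ and $\xi_1\xi_2\xi_3$. The fifteen products of two of these five monomials are distinct. The identity therefore remains true when $\xi_1\xi_2\xi_3$ is replaced by an independent variable $z$. □

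### 4.3 Construction of the Data

*A smooth piece of the boundary.* There is a Nash manifold $\Sigma\subseteq K$ of dimension at least two with the following property. Every $c_0\in\Sigma$ has a normal vector $\nu\ne0$ such that

$$\nu^T(c-c_0)\le C\|c-c_0\|^2\qquad\text{for all }c\in K\text{ near }c_0, \tag{10}$$

with some constant $C$.

If $\dim K<n$, take a piece where $K$ is a manifold of dimension $\dim K$. Any normal vector then works. If $\dim K=n$, the boundary $\partial K$ disconnects $\mathbb R^n$ and so has dimension $n-1\ge2$. Take a piece where $\partial K$ is a hypersurface. Locally, at least one of its two sides is disjoint from $K$, and we let $\nu$ point to that side.

*A generic ellipsoid.* Choose an open semialgebraic set $\mathcal O$ of positive definite matrices and a positive semialgebraic function $\rho$ with $\rho(A)A\in\mathcal A$ on $\mathcal O$. Then

$$f_{A,c}(x)=\rho(A)\big[(x-c)^TA(x-c)-1\big]$$

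is feasible for all $(A,c)\in\mathcal O\times\Sigma$. Choose a point $(A_0,c_0)$ near which $\rho$ and all functions $(A,c)\mapsto u(f_{A,c})$, $u\in U$, are analytic.

An affine change of coordinates preserves residuals and maps normalizations to normalizations. We may thus assume that $c_0=0$ and $A_0=I$. After a further orthogonal change, $e_1$ and $e_2$ are tangent to $\Sigma$, and (10) becomes

$$c_3\le C\|c\|^2\qquad\text{for all }c\in K\text{ near }0. \tag{11}$$

*The points.* For small $\varepsilon>0$, take the following points on the unit sphere:

- (a) $\pm e_i$ for $i\ne2$;
- (b) $(e_2\pm e_3)/\sqrt2$;
- (c) $(e_i+e_j)/\sqrt2$ for $i<j$ and $j\ge4$;
- (d) the three points

$$\begin{aligned}p'&=e_1\cos\varepsilon^4+e_3\sin\varepsilon^4,\\ p''&=e_1\cos\varepsilon^4+e_2\sin\varepsilon^4,\\ p'''&=e_3\cos\varepsilon^2+e_2\sin\varepsilon^2 .\end{aligned}$$

These are $n(n+3)/2$ points. Add copies of $e_1$ to obtain a list $p_1,\dots,p_N$. Let $\mathcal X_\varepsilon$ be the open set of all data with

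$$\|x_i-p_i-\varepsilon^5e_3\|<\varepsilon^6,\qquad i=1,\dots,N.$$

**Lemma 6** *There is $\mu>0$ such that $\operatorname{opt}(X)\ge\mu\varepsilon^{10}$ for all small $\varepsilon$ and all $X\in\mathcal X_\varepsilon$.*

*Proof* Otherwise there are, along a sequence $\varepsilon\to0$, data in $\mathcal X_\varepsilon$ and feasible quadrics $f$ with all residuals $o(\varepsilon^5)$. Since $\mathcal A$ is bounded away from zero, the residuals remain $o(\varepsilon^5)$ when $f$ is rescaled to have a coefficient vector of norm one. Write

$$f(x+\varepsilon^5e_3)=\kappa(\|x\|^2-1)+x^TEx-2v^Tx$$

with $E$ symmetric. If $c\in K$ is the center in (1) and $\tilde c=c-\varepsilon^5e_3$, then

$$(\kappa I+E)\tilde c=v. \tag{12}$$

Moving a point by less than $\varepsilon^6$ changes its residual by $O(\varepsilon^6)$. Hence $p^TEp-2v^Tp=o(\varepsilon^5)$ at all points $p$ in (a)–(d).

The points (a) give $E_{ii},v_i=o(\varepsilon^5)$ for $i\neq2$. The points (b) then give

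$$E_{23}=o(\varepsilon^5),\qquad E_{22}=2\sqrt2\,v_2+o(\varepsilon^5).$$

The points (c) now give $E_{ij}=o(\varepsilon^5)$ for $i<j$ and $j\ge4$. At $p'''$ we obtain

$$v_2\big(2\sqrt2\sin^2\varepsilon^2-2\sin\varepsilon^2\big)=o(\varepsilon^5),$$

so $v_2,E_{22}=o(\varepsilon^3)$. Finally, $p'$ and $p''$ give $E_{13},E_{12}=o(\varepsilon)$.

In particular, $E$ and $v$ tend to zero, so $|\kappa|$ is bounded away from zero. Equation (12) yields $\|\tilde c\|=o(\varepsilon^3)$. Its first row then yields $\tilde c_1=o(\varepsilon^4)$, and its third row yields

$$\kappa\tilde c_3=v_3-E_{13}\tilde c_1-\sum_{j\ge2}E_{3j}\tilde c_j=o(\varepsilon^5).$$

Thus $c_3=\varepsilon^5(1+o(1))$ and $\|c\|^2=o(\varepsilon^6)$, which contradicts (11). □

We next define a family of feasible ellipsoids that does not depend on $\varepsilon$. Choose an analytic map $\chi$ into $\Sigma$ with $\chi(t_1,t_2)=t_1e_1+t_2e_2+O(\|t\|^2)$. For small $(a,b,s)$, let $E$ be the symmetric matrix with

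$$E_{13}=a,\qquad E_{12}=b,\qquad E_{22}=2\sqrt2\,s,$$

and with zeros in all positions not determined by these. Put

$$c=\chi\Big(\frac{-bs}{1-b^2},\frac{s}{1-b^2}\Big),\qquad \Phi(a,b,s)=f_{I+E,c}\in\mathcal F .$$

By the choice of $(A_0,c_0)$, the function $u\circ\Phi$ is analytic near $0$ for every $u\in U$.

**Lemma 7** *Let $X_\varepsilon\in\mathcal X_\varepsilon$ and $\xi\in\mathbb R^3$, and put $\zeta=1+\xi_1\xi_2\xi_3$. As $\varepsilon\to0$,*

$$\varepsilon^{-10}Q_{X_\varepsilon}\big(\Phi(\varepsilon\xi_1,\varepsilon\xi_2,\varepsilon^3\xi_3)\big)\to\rho(I)^2\big[(2n+6)\zeta^2+4\xi_1^2+4\xi_2^2+4(\zeta-\xi_3)^2\big]. \tag{13}$$

*Proof* For $(a,b,s)=(\varepsilon\xi_1,\varepsilon\xi_2,\varepsilon^3\xi_3)$ we have $c=O(\varepsilon^3)$, and multiplying out gives

$$v:=(I+E)(c-\varepsilon^5e_3)=s\,e_2-\varepsilon^5\zeta\,e_3+O(\varepsilon^6).$$

Apart from the factor $\rho(I+E)\to\rho(I)$, the residual at the data point belonging to $p$ is $p^TEp-2v^Tp+O(\varepsilon^6)$. After division by $\varepsilon^5$, it has the following limits.

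| Point | Limit |
|---|---|
| $\pm e_3$ | $\pm2\zeta$ |
| $(e_2\pm e_3)/\sqrt2$ | $\pm\sqrt2\,\zeta$ |
| $(e_3+e_j)/\sqrt2$, $j\ge4$ | $\sqrt2\,\zeta$ |
| $p'$ | $2\xi_1$ |
| $p''$ | $2\xi_2$ |
| $p'''$ | $2\zeta-2\xi_3$ |
| all other points | $0$ |

Summing the squares gives (13). □

### 4.4 The Gap Theorem

**Theorem 2** (Gap Theorem) *Let $n\ge3$ and $N\ge n(n+3)/2$. Let $K\ne\mathbb R^n$ be closed and semialgebraic with $\dim K\ge2$, and let $\mathcal A$ be any normalization. For every relaxation and every $\delta>0$ there is a nonempty open set of data $X$ on which*

$$\operatorname{opt}(X)>0\qquad\text{and}\qquad\operatorname{sdp}(X)<\delta\cdot\operatorname{opt}(X).$$

*These data can be chosen arbitrarily close to a feasible ellipsoid that does not depend on $\delta$.*

*Proof* We show that $\mathcal X_\varepsilon$ has this property for all small $\varepsilon$. Its points approach the feasible ellipsoid $f_{I,0}=0$, and Lemma 6 gives $\operatorname{opt}(X)\ge\mu\varepsilon^{10}>0$.

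Suppose that there are $\varepsilon_k\downarrow0$ and $X_k\in\mathcal X_{\varepsilon_k}$ with $\operatorname{sdp}(X_k)\ge\delta\operatorname{opt}(X_k)\ge\delta\mu\varepsilon_k^{10}$. By Lemma 3,

$$\sigma_k=\varepsilon_k^{-10}\,Q_{X_k}\circ\Phi-\delta\mu$$

is a sum of squares from the fixed space $\{u\circ\Phi:u\in U\}$ of analytic functions. Apply Lemma 4 with the weights $(1,1,3)$. By Lemma 7, the polynomial

$$P(\xi,z)=\rho(I)^2\big[(2n+6)(1+z)^2+4\xi_1^2+4\xi_2^2+4(1+z-\xi_3)^2\big]-\delta\mu$$

becomes a sum of squares on substituting $z=\xi_1\xi_2\xi_3$. Lemma 5 gives $P\ge0$ on $\mathbb R^4$. But $P(0,0,0,-1)=-\delta\mu<0$. □

## 5 Results and Discussion

### 5.1 Classification

**Theorem 3** *Let $n\ge3$ and $N\ge n(n+3)/2$, and let the normalization be quadratic. For a nonempty closed semialgebraic set $K\subseteq\mathbb R^n$, the following are equivalent.*

1. *Some relaxation is exact.*
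2. *Some relaxation satisfies $\operatorname{sdp}(X)\ge\delta\operatorname{opt}(X)$ for a constant $\delta>0$ and all $X$.*
3. *Either $\dim K\le1$ or $K=\mathbb R^n$.*

*Proof* Statement 1 implies statement 2, which implies statement 3 by Theorem 2. If $\dim K\le1$, statement 1 is Theorem 1.

Let $K=\mathbb R^n$. The polynomials (1) are dense among all polynomials of degree at most two. As in (5), the quadratic form $Q_X-\operatorname{opt}(X)\beta$ is therefore positive semidefinite on the whole coefficient space. Replace the outer product of the coefficient vector with itself by a positive semidefinite matrix, and keep the constraint $\beta=1$. This is an exact relaxation. □

### 5.2 Scope

Theorem 2 holds on open sets of data and at arbitrarily low noise. It does not conflict with local stability results such as [9], whose noise thresholds depend on the conditioning of the noise-free problem. In our construction, three points approach other points as the noise decreases. Nor does it conflict with the convergence of a hierarchy on a fixed instance. It shows that no fixed level gives a relative guarantee for all instances with $N$ points.

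The theorem does not cover programs whose constraints depend on the data, for example through optimality conditions. For $n=2$, Corollary 1 handles a region by the free fit and one semidefinite program. We leave open whether a single relaxation suffices there.

### 5.3 The Fundamental Matrix

The same lemmas apply to the rank-constrained eight-point problem, for which low levels of Lasserre's hierarchy succeed in experiments [6]. Here one minimizes $\sum_i(y_i^TFx_i)^2$ over real $3\times3$ matrices with $\det F=0$ and $\|F\|_F=1$. The image points $x_i,y_i\in\mathbb R^3$ have last coordinate one. Definition 1 and Lemma 3 carry over unchanged.

**Corollary 2** *For $N\ge8$ correspondences, every relaxation of this problem and every $\delta>0$, there are data with $\operatorname{opt}(X)>0$ and $\operatorname{sdp}(X)<\delta\operatorname{opt}(X)$.*

*Proof* Choose a feasible matrix of rank two with finite epipoles, near which all functions in $U$ are analytic on the feasible set. Choose bases in the two images in which it becomes $\operatorname{diag}(1,1,0)$. By adding multiples of the epipole $e_3$ to $e_1$ and $e_2$, we may assume that all vectors below represent finite points for small $\varepsilon$. Rescaling them to image points multiplies the residuals by factors with nonzero limits. Use the pairs $(y,x)$

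$$(e_1,e_3),\quad(e_3,e_2),\quad(e_2,e_1),\quad(e_1+e_2,\ e_1-e_2),$$

$$(e_3,\ e_2+\varepsilon^2e_1),\quad(e_1,\ e_3+\varepsilon^2e_2),\quad(e_1+\varepsilon^2e_2,\ e_3),\quad(e_1+e_3,\ e_3+\varepsilon^3e_1),$$

and repeat the first pair if $N>8$.

Suppose that feasible matrices have all residuals $o(\varepsilon^3)$. Then $F_{13},F_{32},F_{21}=o(\varepsilon^3)$ and $F_{31},F_{12},F_{23}=o(\varepsilon)$. Moreover, $F_{22}=F_{11}+o(1)$ and $F_{33}=-\varepsilon^3F_{11}+o(\varepsilon^3)$. Hence $|F_{11}|$ is bounded away from zero, and $\det F=-\varepsilon^3F_{11}^3+o(\varepsilon^3)\ne0$, a contradiction. So $\operatorname{opt}\ge\mu\varepsilon^6$ for some $\mu>0$ and all small $\varepsilon$.

Now normalize the singular matrices

$$\begin{bmatrix}1&b&0\\0&1-b&s\\a&0&-abs/(1-b)\end{bmatrix},\qquad(a,b,s)=\varepsilon\xi .$$

Their cost, divided by $\varepsilon^6$, converges to a positive combination of $\xi_1^2$, $\xi_2^2$, $\xi_3^2$ and $(1-\xi_1\xi_2\xi_3)^2$. If $\operatorname{sdp}\ge\delta\mu\varepsilon^6$ held along a sequence $\varepsilon\to0$, Lemmas 3 and 4 would make this combination minus $\delta\mu$ a sum of squares. This contradicts Lemma 5 at $\xi=0$, $z=1$. □

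## 6 Conclusion

With a quadratic normalization, the algebraic fit with center on a line is a semidefinite program, and so is the fit with center on any closed semialgebraic curve in any dimension. For $n\ge3$ there are no other such constraints apart from the trivial one. On every other closed semialgebraic set, each relaxation with data-independent constraints has an unbounded relative gap. A method with a uniform relative guarantee must then adapt its relaxation to the data or use other means.
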